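# PARALLEL MACHINE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES: WHEN IS THE EFFICIENCY FRONTIER POLYNOMIAL?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jobs with release dates and compressible processing times are scheduled preemptively on parallel machines. The goal is the entire trade-off curve between the total compression cost and the maximum of increasing piecewise linear costs of the completion times. We prove that on any fixed number of identical or uniform machines this curve has polynomially many break-points and can be computed in polynomial time. The proof bounds the number of minimizers of a parametric submodular function that has no monotonicity in the parameter. Both restrictions on the machines are needed. If the number of identical machines is part of the input, then $n$ jobs can produce $n^{\Omega(\log n)}$ break-points, and on two unrelated machines they can produce $2^{\Omega(n)}$. This determines, for each standard parallel machine environment, whether the curve can be listed in polynomial time. We obtain the corresponding classification for the maximum lateness as well.

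*Keywords:* Parallel machine scheduling; Controllable processing times; Efficiency frontier; Parametric submodular minimization

## 1. Introduction

When jobs can be shortened at a price, a planner wants to know what every level of service would cost. The answer is a piecewise linear curve, and it can be listed efficiently only if it has few pieces. Shakhlevich, Shioura and Strusevich [17] compute this curve by submodular optimization for one machine without release dates, and propose submodularity as a common framework for such problems. Here we determine how far the polynomial solvability of their model extends.

The jobs of a set $N=\{1,\dots,n\}$ are processed on $m$ machines. Job $j$ has a release date $r_j$ and a processing requirement $p_j=\overline p_j-h_j$ to be chosen in $[\underline p_j,\overline p_j]$, where $\underline p_j\ge0$. Machine $i$ performs $s_{ij}\ge0$ units of job $j$ per time unit. The machines are *identical* ($P$) if $s_{ij}=1$, *uniform* ($Q$) if $s_{ij}=s_i>0$, and *unrelated* ($R$) in general. We write $Pm$, $Qm$ and $Rm$ if $m$ is fixed. Preemption and migration are allowed. At any moment a machine handles at most one job and a job occupies at most one machine. A job with $p_j=0$ completes at $r_j$.

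A schedule with completion times $C_j$ is assessed by
$$F=\max_{j\in N}f_j(C_j),\qquad K=\sum_{j\in N}\alpha_jh_j ,$$
where $\alpha_j\ge0$. The functions $f_j$ are continuous, strictly increasing and piecewise linear, with $L$ explicitly given pieces in total. Examples are the maximum weighted lateness, where $f_j(t)=w_j(t-d_j)$ with $w_j>0$, and the maximum lateness $L_{\max}$, where all $w_j=1$.

Let $K^*(y)$ be the least compression cost of a schedule with $F\le y$. On its domain this function is continuous, non-increasing and piecewise linear. Its graph, with the dominated points of the horizontal pieces removed, is the *efficiency frontier*. Solving a problem such as $Qm|r_j,pmtn,p_j=\overline p_j-h_j|(F,K)$ means listing the break-points of $K^*$. In make-or-buy planning, for instance, $K^*(y)$ is the subcontracting bill needed to keep the penalty of every order within $y$.

We now review earlier work. For one machine without release dates, where preemption brings no advantage, polynomial algorithms are given by Van Wassenhove and Baker [21] for ordered cost functions, and by Hoogeveen and Woeginger [8] and in [17] for general piecewise linear ones. For identical and uniform machines with release dates, Shioura, Shakhlevich and Strusevich [18] solve the case in which $F$ is the makespan, so that all jobs share one deadline. With individual release dates and *fixed* deadlines, $K$ can be minimized by flow and submodular methods; see [12, 19] and the survey [20]. This yields one point of the frontier. We know of no earlier polynomial bound on the whole frontier for release dates and general costs $f_j$, even on one machine.

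The difficulty is that the deadlines induced by $F\le y$ move at different rates, so some time intervals grow with $y$ while others shrink. The minimum cuts of the underlying network need not be nested, as they are in the setting of Gallo, Grigoriadis and Tarjan [7]. Without such monotonicity, parametric minimum cuts and shortest paths can have superpolynomially many break-points [1, 13], even in planar graphs [6]. Eppstein [3] proves polynomial bounds for several parametric closure problems, including those of bounded treewidth. The scheduling network, however, has unbounded treewidth already for $m=1$.

Table 1 collects our results. Every upper bound in it comes with an algorithm that is polynomial (for fixed $m$ in the second row). Every lower bound is unconditional and uses numbers of polynomial length.

*Table 1. Worst-case number of break-points with release dates and preemption.*

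| Machines | $(L_{\max},K)$ | $(F,K)$ |
|---|---|---|
| $1$ | $O(n^4)$ | $O(n^4L)$ |
| $Pm$, $Qm$ | at most $n^{O(m^2)}$ | at most $L\,n^{O(m^2)}$ |
| $P$ | $O(n^4)$ | at least $n^{\Omega(\log n)}$ |
| $Q$ | at least $n^{\Omega(\log n)}$ | at least $n^{\Omega(\log n)}$ |
| $Rm$ $(m\ge2)$, $R$ | at least $2^{\Omega(n)}$ | at least $2^{\Omega(n)}$ |

The main result is the bound for $Qm$ with general costs. The two entries $O(n^4)$ follow from a standard integrality argument and are included for completeness.

Section 2 expresses $K^*$ through parametric submodular minimization. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists open questions.

## 2. Bicriteria Problem: Submodular Formulation

In this section and the next, the machines are uniform with speeds $s_1\ge\dots\ge s_m$. The function
$$S(c)=s_1+\dots+s_{\min\{c,m\}},\qquad c=0,1,2,\dots,$$
is concave and non-decreasing, and it is constant for $c\ge m$.

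The condition $F\le y$ gives job $j$ the deadline $d_j(y)=f_j^{-1}(y)$ and the *window* $[r_j,d_j(y)]$. Only values $y\ge y_{\min}=\max_jf_j(r_j)$ can be feasible. Also, $K^*(y)=0$ for $y\ge y_{\max}=\max_jf_j(\max_ir_i+\overline p(N)/s_1)$. Here and below $p(X)=\sum_{j\in X}p_j$. For $X\subseteq N$ put
$$\varphi(X,y)=\int S\big(|\{j\in X: r_j\le t\le d_j(y)\}|\big)\,dt .\tag{1}$$
This function is submodular in $X$. We use two published facts.

* A vector $p\ge0$ can be scheduled within the windows if and only if $p(X)\le\varphi(X,y)$ for all $X\subseteq N$ [4, 9, 11].
* Let $\psi$ be submodular with $\psi(\varnothing)=0$ and $\underline p(X)\le\psi(X)$ for all $X$. Let $\alpha_1\ge\dots\ge\alpha_n\ge0$, and define $\tilde\psi(A)=\min_X\{\psi(X)+\overline p(A\setminus X)-\underline p(X\setminus A)\}$. Then $p_i=\tilde\psi(\{1,\dots,i\})-\tilde\psi(\{1,\dots,i-1\})$ maximizes $\sum\alpha_jp_j$ subject to $\underline p\le p\le\overline p$ and $p(X)\le\psi(X)$ for all $X$ [17, Theorems 2 and 3]; see also [5].

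Number the jobs so that $\alpha_1\ge\dots\ge\alpha_n$. For $0\le i\le n$ let $q^i=(\overline p_1,\dots,\overline p_i,\underline p_{i+1},\dots,\underline p_n)$ and
$$\Phi_i(y)=\min_{X\subseteq N}\{\varphi(X,y)-q^i(X)\}.$$
For $\psi=\varphi(\cdot,y)$ we have $\tilde\psi(\{1,\dots,i\})=\overline p_1+\dots+\overline p_i+\Phi_i(y)$. The two facts therefore give the following statement.

**Lemma 1.** *A value $y\ge y_{\min}$ is feasible if and only if $\Phi_0(y)=0$. In that case the amounts $h_i=\Phi_{i-1}(y)-\Phi_i(y)$ are optimal, and*
$$K^*(y)=\sum_{i=1}^n\alpha_i\big(\Phi_{i-1}(y)-\Phi_i(y)\big).\tag{2}$$

As in [8, 17], we divide $[y_{\min},y_{\max}]$ into open intervals called *stripes*. We cut at the break-points of the functions $d_j$, at the $n^2$ values $f_j(r_i)$, and at the isolated zeros of the differences $d_i-d_j$. A difference has at most as many isolated zeros as $f_i$ and $f_j$ have pieces together, so there are $O(nL)$ stripes.

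Within a stripe, all deadlines are affine in $y$ and the order of the release dates and deadlines is constant. These dates cut the time axis into at most $2n-1$ consecutive *slots*, and slot $k$ has a positive affine length $\ell_k(y)$. Each job *covers* a non-empty set of consecutive slots that does not depend on $y$. If $c_k(X)$ is the number of jobs of $X$ that cover slot $k$, then
$$\varphi(X,y)=\sum_k\ell_k(y)\,S(c_k(X)).\tag{3}$$
Thus each $\Phi_i$ is concave and piecewise linear on a stripe. It remains to count its pieces.

## 3. Bicriteria Problem: A Fixed Number of Machines

Fix a stripe and a vector $q=q^i\ge0$. All parameter values considered below lie in this stripe.

The plan is as follows. When a minimizer changes, we locate a smallest subproblem in which a change occurs. There, the union of the old and the new minimizer keeps one more machine busy. This leads to a more heavily loaded minimizer whose slope lies between the old and the new slope. Since slopes only decrease, that minimizer can account for at most two changes of the subproblem. After $m$ rounds all machines are busy and nothing can change.

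### 3.1. Subproblems

A *range* is a possibly empty set $W$ of consecutive slots. Let $N(W)$ be the set of jobs that cover only slots of $W$. A *load* on $W$ is a function $\rho=\min\{m,\rho^1+\rho^2\}$, where $\rho^1,\rho^2:W\to\{0,\dots,m\}$, the function $\rho^1$ is non-increasing and $\rho^2$ is non-decreasing. A load represents jobs that reach into $W$ from outside.

A *subproblem* is a pair $\pi=(W,\rho)$ with the objective
$$g_\pi(X,y)=\sum_{k\in W}\ell_k(y)\,S(\rho_k+c_k(X))-q(X),\qquad X\subseteq N(W).$$
This objective is submodular in $X$ and affine in $y$. Denote its slope in $y$ by $\sigma_\pi(X)$. The function $\Phi_i$ is the optimal value of the subproblem with all slots and zero load.

A monotone function $W\to\{0,\dots,m\}$ of a given direction is determined by the sizes of its $m$ upper level sets, so there are at most $(2n)^m$ such functions. There are at most $n(2n-1)$ non-empty ranges. Hence at most $n(2n-1)(2n)^{2m}$ subproblems have a non-empty range.

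If $A$ minimizes $g_\pi(\cdot,y)$, then $g_\pi(A\cap X,y)\ge g_\pi(A,y)$, and submodularity gives
$$g_\pi(A\cup X,y)\le g_\pi(X,y)\quad\text{for all }X\subseteq N(W).\tag{4}$$
In particular, there is a unique largest minimizer. We call it the *solution* of $\pi$ at $y$ and denote it by $X_\pi(y)$.

Given a range $W'\subseteq W$ and a set $Z\subseteq N(W)\setminus N(W')$, define the *restriction* of $\pi$ to $W'$ by $Z$ as $\pi'=(W',\rho')$, where $\rho'_k=\min\{m,\rho_k+c_k(Z)\}$. Each job of $Z$ meets $W'$ in a possibly empty prefix or suffix, so $\rho'$ is a load. For $X\subseteq N(W')$ and $k\in W'$ we have
$$\min\{m,\rho'_k+c_k(X)\}=\min\{m,\rho_k+c_k(Z\cup X)\}.\tag{5}$$

**Lemma 2.** *Let $A=X_\pi(y)$ and $U=Z\cup X_{\pi'}(y)$.*

*(a) The set $U$ is the largest minimizer of $g_\pi(\cdot,y)$ in the family $\{Z\cup X: X\subseteq N(W')\}$.*

*(b) If $Z\supseteq A\setminus N(W')$, then $U\supseteq A$.*

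*(c) If $Z=A\setminus N(W')$, then $U=A$.*

**Proof.** By (5), the difference $g_\pi(Z\cup X,y)-g_{\pi'}(X,y)$ does not depend on $X$, which proves (a). In case (b), the set $A\cup U$ belongs to the family, and by (4) it is no worse than $U$. Hence $A\subseteq U$. In case (c), the set $A$ itself belongs to the family. Then $U$ is a minimizer over all subsets of $N(W)$, so also $U\subseteq A$. □

Let $a<b$ and let $\tau$ be a number. We say that the pair $(\pi,\tau)$ *marks* the interval $[a,b]$ if
$$X_\pi(a)\ne X_\pi(b)\quad\text{and}\quad\sigma_\pi(X_\pi(a))\ge\tau\ge\sigma_\pi(X_\pi(b)).$$

**Lemma 3.** *(a) Among intervals with pairwise disjoint interiors, a given pair marks at most two.*

*(b) Let $a<b$, and let $A=X_\pi(a)$ and $B=X_\pi(b)$ be different. If $g_\pi(U,y)\le g_\pi(A\cup B,y)$ for both $y=a$ and $y=b$, then $(\pi,\sigma_\pi(U))$ marks $[a,b]$.*

**Proof.** For $a<b$, $A=X_\pi(a)$ and $B=X_\pi(b)$, the affine function $g_\pi(A,\cdot)-g_\pi(B,\cdot)$ is non-positive at $a$ and non-negative at $b$. Hence $\sigma_\pi(A)\ge\sigma_\pi(B)$. If equality holds, both sets are minimizers at both points, so $A=B$. Thus $\sigma_\pi(X_\pi(y))$ is non-increasing in $y$ and drops strictly across every marked interval. If three intervals were marked, the first would force this slope to be at most $\tau$ throughout the second, and the third would force it to be at least $\tau$ there. This contradicts the strict drop and proves (a).

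For (b), optimality and (4) give
$$g_\pi(A,a)\le g_\pi(U,a)\le g_\pi(B,a),\qquad g_\pi(B,b)\le g_\pi(U,b)\le g_\pi(A,b).$$
Subtracting the values at $a$ from those at $b$ yields $\sigma_\pi(A)\ge\sigma_\pi(U)\ge\sigma_\pi(B)$. □

### 3.2. Counting the Solutions

The *depth* of a set $X$ in $\pi=(W,\rho)$ is the minimum of $\min\{m,\rho_k+c_k(X)\}$ over $k\in W$. If $W$ is empty, the depth is $m$. Let $\nu_\delta$ be the largest number of distinct solutions of depth at least $\delta$ that any one subproblem has as $y$ runs through the stripe.

If a set has depth $m$, adding jobs to it does not increase the objective, since $q\ge0$. A solution of depth $m$ therefore equals $N(W)$, and so $\nu_m=1$. We want to bound $\nu_0$.

A *$\delta$-label* is a pair $(\pi,\sigma_\pi(Z\cup X))$ of the following form:

* $\pi=(W,\rho)$ has a non-empty range, and $W'$ is $W$ without its first slot;
* $Z\subseteq N(W)\setminus N(W')$;
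* $X$ is a solution, for some $y$, of the restriction of $\pi$ to $W'$ by $Z$, and has depth at least $\delta$ in that restriction.

All jobs of $Z$ cover the first slot of $W$. The restriction and the slope depend on $Z$ only through the non-increasing function $k\mapsto\min\{m,c_k(Z)\}$. Consequently, the number of $\delta$-labels is at most
$$n(2n-1)(2n)^{3m}\,\nu_\delta.\tag{6}$$

**Lemma 4.** *Let $0\le\delta<m$ and $a<b$. Suppose that some subproblem has different solutions at $a$ and $b$, both of depth at least $\delta$. Then some $(\delta+1)$-label marks $[a,b]$.*

**Proof.** Among all subproblems with the stated property, choose $\pi=(W,\rho)$ with $|W|$ smallest. Clearly $W\neq\varnothing$. Put $A=X_\pi(a)$ and $B=X_\pi(b)$.

We first show that every slot of $W$ is covered by a job of the symmetric difference $A\triangle B$. Suppose slot $k$ is not. Let $W^-$ and $W^+$ be the parts of $W$ strictly before and strictly after $k$. Then $A\triangle B\subseteq N(W^-)\cup N(W^+)$, and by symmetry we may assume that $A\triangle B$ meets $N(W^-)$. The sets $A\setminus N(W^-)$ and $B\setminus N(W^-)$ differ only in jobs of $N(W^+)$, so they define the same restriction of $\pi$ to $W^-$. By Lemma 2(c), its solutions at $a$ and $b$ are $A\cap N(W^-)$ and $B\cap N(W^-)$. These are different, and by (5) both have depth at least $\delta$. This contradicts the choice of $\pi$.

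It follows that $c_k(A\cup B)\ge\min\{c_k(A),c_k(B)\}+1$ for every $k\in W$. Hence $A\cup B$ has depth at least $\delta+1$.

Now let $W'$ be $W$ without its first slot, let $Z=(A\cup B)\setminus N(W')$, and let $\pi'$ be the restriction of $\pi$ to $W'$ by $Z$. Lemma 2(b) gives
$$Z\cup X_{\pi'}(a)\supseteq A,\qquad Z\cup X_{\pi'}(b)\supseteq B.$$
By (5), both of these solutions of $\pi'$ have depth at least $\delta$. Since $|W'|<|W|$, they must be the same set $X$.

The set $U=Z\cup X$ thus contains $A\cup B$. Therefore $X$ has depth at least $\delta+1$ in $\pi'$, and $(\pi,\sigma_\pi(U))$ is a $(\delta+1)$-label. Finally, $A\cup B$ belongs to the family in Lemma 2(a), so $U$ is no worse than $A\cup B$ at both $a$ and $b$. By Lemma 3(b), the label marks $[a,b]$. □

**Theorem 1.** *On every stripe, each function $\Phi_i$ has at most $(2n)^{m(3m+2)}$ linear pieces. For $m=1$ it has at most $4n^2$ pieces.*

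**Proof.** Let $\delta<m$. Take a subproblem with $\nu=\nu_\delta$ distinct solutions of depth at least $\delta$, attained at $y_1<\dots<y_\nu$. By Lemma 4, each interval $[y_t,y_{t+1}]$ is marked by a $(\delta+1)$-label. Lemma 3(a) and (6) give
$$\nu_\delta\le1+2n(2n-1)(2n)^{3m}\nu_{\delta+1}\le(2n)^{3m+2}\,\nu_{\delta+1}.$$
Since $\nu_m=1$ and $\Phi_i$ has at most $\nu_0$ pieces, the first claim follows.

For $m=1$ fewer pairs suffice. Let $A\ne B$ be the solutions at $a<b$ of the subproblem with all slots and zero load. The slots covered by $A\cup B$ split into maximal ranges, and for one of them, say $W$, we have $A\cap N(W)\ne B\cap N(W)$. By Lemma 2(c), these two sets are the solutions of $(W,0)$ at $a$ and $b$. Their union covers all of $W$, so its slope is that of $s_1\sum_{k\in W}\ell_k(y)$. By Lemma 3(b), the interval $[a,b]$ is marked by a pair that depends only on $W$. By Lemma 3(a), there are at most $1+2n(2n-1)$ solutions. □

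### 3.3. The Algorithm

The subproblems are needed only for the analysis. The algorithm uses the method of Eisner and Severance [2]. On a closed interval, this method constructs a minimum of affine functions that has $\nu$ pieces by $O(\nu)$ calls to an oracle returning a minimizing function at a given point. In our case one call is a submodular function minimization, which takes strongly polynomial time [15].

**Algorithm Frontier**

**Step 1.** Number the jobs by non-increasing $\alpha_j$ and find the stripes.

**Step 2.** On the closure of each stripe, construct $\Phi_0,\dots,\Phi_n$ from (3) by the Eisner–Severance method.

**Step 3.** Discard the values of $y$ with $\Phi_0(y)<0$. Merge the lists of break-points and output $K^*$ according to (2).

The algorithm builds $n+1$ functions on each of $O(nL)$ stripes. Theorem 1 now gives the main result.

**Theorem 2.** *For problem $Qm|r_j,pmtn,p_j=\overline p_j-h_j|(F,K)$, the function $K^*$ has $O\big(n^2L(2n)^{m(3m+2)}\big)$ break-points, and $O(n^4L)$ break-points if $m=1$. Algorithm Frontier performs a number of submodular minimizations within the same bounds, and so runs in polynomial time for every fixed $m$.*

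Lemma 1 also provides optimal processing times along the whole frontier.

For $L_{\max}$ on identical machines there is a simpler argument, based on the familiar integrality of slopes (cf. [10, 12]). Each $\ell_k$ has slope $0$ or $\pm1$, so $\varphi(X,\cdot)$ has an integer slope on a stripe. By (1), this slope lies between $0$ and $n$. Thus $\Phi_i$ has at most $n+1$ pieces on each of $O(n^2)$ stripes.

**Proposition 1.** *For problem $P|r_j,pmtn,p_j=\overline p_j-h_j|(L_{\max},K)$, the function $K^*$ has $O(n^4)$ break-points and Algorithm Frontier runs in polynomial time.*

## 4. Problems with Large Frontiers

### 4.1. Unlimited Number of Machines

We start from a quadratic problem on a path. The next lemma adapts the recursive constructions for parametric shortest paths of Carstensen, Mulmuley and Shah [13], and Gajjar and Radhakrishnan [6]. A complete proof is given in the Appendix.

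**Lemma 5.** *Let $H\ge2$ be an integer, $T=(2^H-1)^2$ and $Y=2^{H^2}$. There are integers $A_t>0$, $J_t>0$, $B_t$ and $D_t$ of $O(H^3)$ bits such that*
$$e(y)=\min_{z\in\{0,\dots,T\}^T}\Big\{\sum_{t=1}^T\big(A_tz_t^2+B_tz_t+D_tyz_t\big)-\sum_{t=1}^{T-1}J_tz_tz_{t+1}\Big\}$$
*satisfies $e(y-1)-2e(y)+e(y+1)\le-1$ for $y=\frac32,\frac52,\dots,Y-\frac32$.*

We realize this problem as a scheduling instance. Take $\alpha_j=1$ and $\underline p_j=0$ for all jobs, so that $K^*=-\Phi_n$ by (2). Let $0\le y\le Y$.

There are $T$ *groups* of $T$ jobs each, and the jobs of a group share a window. All other jobs are *blockers*, with $\overline p_j=\varphi(\{j\},Y)$. By submodularity, adding a blocker to $X$ never increases $\varphi(X,y)-\overline p(X)$. We may therefore consider only sets $X$ that contain all blockers. Let $z_t$ be the number of jobs of group $t$ in $X$. We shall choose the windows so that
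$$\Big|\varphi(X,y)-\theta(y)-\sum_{t=1}^T\big(\psi_t(z_t)+D_tyz_t\big)+\sum_{t=1}^{T-1}J_tz_tz_{t+1}\Big|\le\frac15 .\tag{7}$$
Here $\theta$ is affine and independent of $X$. Each $\psi_t$ is concave on $\{0,\dots,T\}$, vanishes at $0$, and has increments at least $\Lambda$, where $\Lambda$ is an integer exceeding all the numbers $2TA_t+|B_t|$.

Assume (7) for the moment. Give the $v$-th job of group $t$ the upper bound
$$\psi_t(v)-\psi_t(v-1)-A_t(2v-1)-B_t.$$
These numbers are positive and decrease with $v$, so the largest $z_t$ of them add up to $\psi_t(z_t)-A_tz_t^2-B_tz_t$. Hence $|\Phi_n(y)-\theta(y)-e(y)|\le1/5$. At the points listed in Lemma 5, the second difference of $\Phi_n$ is then at most $-1/5$. So $K^*$ has a break-point in each of the $Y/2-1$ disjoint intervals $(\frac12,\frac52),(\frac52,\frac92),\dots$

It remains to obtain (7). Put $\tau_t=4\Lambda t$ and $J_0=J_T=0$. For a number $x$ write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

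**Identical machines.** Let $m=2T$, and let $\Lambda$ also exceed all the numbers $mJ_t$ and $|D_t|Y$. Use the following windows.

* Group $t$ has the window $[\tau_{t-1},\ \tau_t+\Lambda+D_t^+y]$.
* For each $t$, there are $m$ blockers with the window $[\tau_t-\Lambda,\ \tau_t-\Lambda+D_t^-y]$.
* For each $t<T$ and $1\le i<m$, there is one blocker with the window $[\tau_t,\ \tau_t+iJ_t]$.

At most two groups overlap at any time. Without the blockers, the integral (1) would therefore equal $\sum_tz_t(5\Lambda+D_t^+y)$. The blockers of the first kind with index $t$ overlap only group $t$, and add $D_t^-y(m-z_t)$. Those of the second kind lie where groups $t$ and $t+1$ overlap. With $c=z_t+z_{t+1}\le m$, they add
$$J_t\sum_{i=1}^{m-1}\big(\min\{m,\,m-i+c\}-c\big)=J_t\binom m2-J_t\binom c2 .$$
Since $\binom c2=\binom{z_t}2+\binom{z_{t+1}}2+z_tz_{t+1}$, relation (7) holds with zero error for $\psi_t(z)=5\Lambda z-(J_{t-1}+J_t)\binom z2$.

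Finally, add $y/(5nY)$ to every deadline. This changes (1) by at most $1/5$. Every deadline now has the form $d_j+y/w_j$ with $w_j>0$, so $F$ is a maximum weighted lateness. The instance has $n\le5T^2$ jobs.

**Uniform machines.** Here all deadlines will move at unit rate. Let $\varepsilon=1/(5YT^3)$ and $\Gamma=1+\max_t|D_t|$, and let $\Lambda$ also exceed all the numbers $J_t/\varepsilon+Y$. Take $2T$ fast machines with speeds $2\Gamma,2\Gamma-\varepsilon,\dots,2\Gamma-(2T-1)\varepsilon$. For each $t$, add a class of $T$ slower machines of speed $\Gamma+D_t/2$.

Order the machines by non-increasing speed, keeping each class together, and let $\mu_t$ be the number of machines before class $t$. Then
$$S(c)=2\Gamma c-\varepsilon\binom c2\quad(c\le2T),\qquad S(\mu_t+z)=S(\mu_t)+\Big(\Gamma+\frac{D_t}2\Big)z\quad(z\le T).$$

Group $t$ has the window $[\tau_{t-1},\ \tau_t+J_t/\varepsilon+y]$. For each $t$ and $i\in\{1,2\}$, there are $\mu_t$ blockers with the window $[\tau_t-i\Lambda,\ \tau_t-i\Lambda+y]$. Without the blockers, (1) would equal
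$$\sum_{t=1}^TS(z_t)\big(4\Lambda+J_t/\varepsilon+y\big)-\sum_{t=1}^{T-1}(J_t+\varepsilon y)z_tz_{t+1}.$$
The blockers with index $t$ overlap only group $t$, and add $2y\big(S(\mu_t+z_t)-S(z_t)\big)$. Put $\psi_t(z)=(4\Lambda+J_t/\varepsilon)S(z)$ and $\theta(y)=2y\sum_tS(\mu_t)$. The left-hand side of (7) is then
$$\varepsilon y\,\Big|\sum_{t=1}^T\binom{z_t}2-\sum_{t=1}^{T-1}z_tz_{t+1}\Big|\le\varepsilon YT^3=\frac15 .$$
This instance has $O(T^3)$ jobs, and its criterion is $L_{\max}$.

In both constructions $n=2^{\Theta(H)}$, while the number of break-points is at least $2^{H^2-1}-1$. We have proved the following statement.

**Theorem 3.** *With the number of machines part of the input, each of the following problems has instances with arbitrarily large $n$, rational data of $O(\log^3n)$ bits, and $n^{\Omega(\log n)}$ break-points:*

*(a) $P|r_j,pmtn,p_j=\overline p_j-h_j|(F,K)$, where $F$ is the maximum weighted lateness;*

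*(b) $Q|r_j,pmtn,p_j=\overline p_j-h_j|(L_{\max},K)$.*

*In these instances $\alpha_j=1$ and $\underline p_j=0$ for all jobs.*

### 4.2. Two Unrelated Machines

Parametric linear programs can have exponentially many break-points through repeated doubling [14]. We show that two unrelated machines suffice for this, by making the optimal schedule iterate a tent map.

Let $H\ge2$. There are $H$ *main jobs* and $H$ *fillers*.

* Main job $k$ is incompressible, with release date $k-1$, due date $k$ and requirement $2$. The exception is main job $1$, whose release date, due date and requirement all equal $1$.
* A main job has speed $2$ on one machine, its *fast* machine, and speed $1$ on the other, its *slow* machine. Consecutive main jobs have different fast machines.
* Filler $k$ has release date and due date $k$, bounds $[0,1]$ and unit compression cost $\alpha_k=4^{H-k}$. It has speed $1$ on the fast machine of main job $k$ and speed $0$ on the other.

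Impose $L_{\max}\le y$ with $\frac12\le y\le1$. In a feasible schedule, let $q_k\in[0,2y]$ be the work of main job $k$ that remains at time $k$; thus $q_1=1$. Let $\beta_k$ be the time that main jobs spend on the fast machine of main job $k$ during $[k,k+y]$. Filler $k$ can use exactly the rest of that interval, so the compression cost is $\sum_k\alpha_k(1-y+\beta_k)$ at best.

On $[0,2y]$ define $\chi(q)=2\min\{q,2y-q\}$, $V_{H+1}=0$ and
$$V_k(q)=\alpha_k(q-y)^++V_{k+1}(\chi(q)).$$
By backward induction, all slopes of $V_k$ lie in $[0,\alpha_k]$. We claim that the minimum of $\sum_k\alpha_k\beta_k$ is $V_1(1)$.

Suppose that, after time $k$, main job $k$ spends time $u$ on its slow machine and time $v$ on its fast machine. Then $u+2v=q_k$ and $u+v\le y$. Hence, for some $\eta\ge0$,
$$v=(q_k-y)^++\eta,\qquad2u=\chi(q_k)-4\eta .$$
For $k<H$, main job $k+1$ spends time $w=\beta_k-v$ on its slow machine during $[k,k+y]$. During $[k,k+1]$ it therefore receives at most $2(y-u)+w+2(1-y)$ units of work. Thus $q_{k+1}\ge\chi(q_k)-4\eta-w$. Since the slopes of $V_{k+1}$ lie in $[0,\alpha_k/4]$,
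$$\alpha_k\beta_k+V_{k+1}(q_{k+1})\ge V_k(q_k)+\alpha_k(\eta+w)-\frac{\alpha_k}4(4\eta+w)\ge V_k(q_k).$$
Also $\alpha_H\beta_H\ge V_H(q_H)$. Summing these inequalities gives $\sum_k\alpha_k\beta_k\ge V_1(1)$.

To attain equality, take $\eta=w=0$ for every $k$. From time $k$, run main job $k$ for time $u$ on its slow machine and then for time $v$ on its fast machine. Run main job $k+1$ on its own fast machine during $[k+u,k+1]$. Then $q_{k+1}=\chi(q_k)\le2y$, so the schedule is feasible, and the claim follows.

Put $x=1/(2y)\in[\frac12,1]$ and $\vartheta(x)=2\min\{x,1-x\}$. Writing $\vartheta^k$ for the $k$-th iterate, we have shown that
$$K^*(y)=(1-y)\sum_{k=1}^H\alpha_k+2y\sum_{k=1}^H\alpha_k\Big(\vartheta^{k-1}(x)-\frac12\Big)^+ .$$
The $k$-th term of the last sum is affine in $x$ between consecutive multiples of $2^{-k}$. At each odd multiple of $2^{-H}$, the $H$-th term has a break-point while all other terms are locally affine. A piece $a+bx$ of this sum contributes $2ay+b$ to $K^*$, so distinct pieces remain distinct. The interval $(\frac12,1)$ contains $2^{H-2}$ odd multiples of $2^{-H}$, which proves our last statement.

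**Theorem 4.** *For every even $n\ge4$, problem $R2|r_j,pmtn,p_j=\overline p_j-h_j|(L_{\max},K)$ has an instance with $n$ jobs, speeds in $\{0,1,2\}$, integer data of $O(n)$ bits, and at least $2^{n/2-2}$ break-points.*

Adding machines on which all speeds are zero extends the bound to every $m\ge2$.

## 5. Conclusion

Among the standard parallel machine environments with release dates and preemption, the frontier of maximum cost and compression cost can be listed in polynomial time exactly when the machines are identical or uniform and their number is fixed. For the maximum lateness, arbitrarily many identical machines are also tractable, but arbitrarily many uniform machines are not.

The submodular approach of [16, 17] thus reaches well beyond one machine. Theorem 3 shows, however, that submodularity alone does not keep the frontier small. Theorem 1 also uses that windows are intervals and that $m$ jobs saturate a slot. Our lower bounds concern the size of the explicit frontier, and do not prevent efficient computation of its individual points.

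Two questions remain open. We do not know whether the exponent in Theorem 2 must grow with $m$. Nor do we have an upper bound that matches Theorem 3; we conjecture that the frontier has quasi-polynomial size on any number of uniform machines.

## Bibliography

1. P.J. Carstensen, "Complexity of some parametric integer and network programming problems," *Math. Program.* **26** (1983) 64–75.
2. M.J. Eisner and D.G. Severance, "Mathematical techniques for efficient record segmentation in large shared databases," *J. ACM* **23** (1976) 619–635.
3. D. Eppstein, "The parametric closure problem," *ACM Trans. Algorithms* **14** (2018); arXiv:1504.04073.
4. A. Federgruen and H. Groenevelt, "Preemptive scheduling of uniform machines by ordinary network flow techniques," *Manag. Sci.* **32** (1986) 341–349.
5. S. Fujishige, *Submodular Functions and Optimization*, 2nd edition (Elsevier, Amsterdam, 2005).
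6. K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," in *Proc. 60th IEEE FOCS* (2019); arXiv:1811.05115.
7. G. Gallo, M.D. Grigoriadis and R.E. Tarjan, "A fast parametric maximum flow algorithm and applications," *SIAM J. Comput.* **18** (1989) 30–55.
8. H. Hoogeveen and G.J. Woeginger, "Some comments on sequencing with controllable processing times," *Computing* **68** (2002) 181–192.
9. W.A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.* **21** (1974) 177–185.
10. J. Labetoulle, E.L. Lawler, J.K. Lenstra and A.H.G. Rinnooy Kan, "Preemptive scheduling of uniform machines subject to release dates," in *Progress in Combinatorial Optimization* (Academic Press, 1984) pp. 245–261.
11. C. Martel, "Preemptive scheduling with release times, deadlines, and due times," *J. ACM* **29** (1982) 812–829.
12. S.T. McCormick, "Fast algorithms for parametric scheduling come from extensions to parametric maximum flow," *Oper. Res.* **47** (1999) 744–756.
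13. K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *J. Comput. Syst. Sci.* **63** (2001) 253–267.
14. K.G. Murty, "Computational complexity of parametric linear programming," *Math. Program.* **19** (1980) 213–219.
15. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin, 2003), Chapter 45.
16. N.V. Shakhlevich and V.A. Strusevich, "Pre-emptive scheduling problems with controllable processing times," *J. Scheduling* **8** (2005) 233–253.
17. N.V. Shakhlevich, A. Shioura and V.A. Strusevich, "Single machine scheduling with controllable processing times by submodular optimization," *Int. J. Found. Comput. Sci.* **20** (2009) 247–269.
18. A. Shioura, N.V. Shakhlevich and V.A. Strusevich, "A submodular optimization approach to bicriteria scheduling problems with controllable processing times on parallel machines," *SIAM J. Discrete Math.* **27** (2013) 186–204.
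19. A. Shioura, N.V. Shakhlevich and V.A. Strusevich, "Application of submodular optimization to single machine scheduling with controllable processing times subject to release dates and deadlines," *INFORMS J. Comput.* **28** (2016) 148–161.
20. A. Shioura, N.V. Shakhlevich and V.A. Strusevich, "Preemptive models of scheduling with controllable processing times and of scheduling with imprecise computation: A review of solution approaches," *Europ. J. Oper. Res.* **266** (2018) 795–818.
21. L.N. Van Wassenhove and K.R. Baker, "A bicriterion approach to time/cost trade-offs in sequencing," *Europ. J. Oper. Res.* **11** (1982) 48–54.

## Appendix A: Proof of Lemma 5

Let $b=2^H$, so that $Y=b^H$. Call $\frac12,\frac32,\dots,Y-\frac12$ the *test values*. Put $u_i=b^{H-i}$ and $[y]_i=u_i\lfloor y/u_i\rfloor$. For integer vectors $\gamma,\beta,\lambda$, a binary vector $x$ of the same length, and an integer *offset* $z$, define
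$$E(x;z,y)=\sum_tx_t\big(\gamma_t(z+x_1+\dots+x_{t-1})+\beta_t+\lambda_ty\big).$$

**Claim.** *For all integers $0\le i\le H$ and $Z\ge0$ there are integer vectors $\gamma,\beta,\lambda,w$ of length $T_i=(b-1)(2^i-1)$, with $0\le w_t\le Y$, that have the following property. For each test value $y$, one vector $x(y)$ is the unique minimizer of $E(\cdot\,;z,y)$ for all offsets $0\le z\le Z$, and*
$$\gamma\cdot x(y)=0,\qquad w\cdot x(y)=[y]_i .$$

For $i=0$ take empty vectors. To pass from $i$ to $i+1$, take the vectors for $i$ with the offset bound $Z+T_i+b-1$. The new variables are $(x',\xi,x'')$, in this order, where $x'$ and $x''$ have length $T_i$ and $\xi$ has length $b-1$. For a large integer $\Omega$, their coefficients are as follows.

| Variable | new $\gamma$ | new $\beta$ | new $\lambda$ | new $w$ |
|---|---|---|---|---|
| $x'_t$ | $\Omega\gamma_t-w_t$ | $\Omega\beta_t$ | $\Omega\lambda_t$ | $w_t$ |
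| $\xi_a$ | $0$ | $a\,u_{i+1}$ | $-1$ | $u_{i+1}$ |
| $x''_t$ | $\Omega\gamma_t+w_t$ | $\Omega\beta_t$ | $\Omega\lambda_t$ | $0$ |

Write $|\cdot|$ for the number of ones in a binary vector. The new objective equals
$$\Omega\big(E(x';z,y)+E(x'';z+|x'|+|\xi|,y)\big)+\Delta,$$
where $\Delta$ does not depend on $\Omega$. Since $\gamma\cdot x(y)=0$, the minimum of $E$ is the same for all admissible offsets. At a test value, any other vector exceeds this minimum by at least $1/2$.

Choose $\Omega$ greater than four times the largest absolute value of $\Delta$ over all binary vectors, offsets and test values. Then every minimizer has $x'=x''=x(y)$. For such vectors,
$$\Delta=|x(y)|\,[y]_i+\sum_{a=1}^{b-1}\xi_a\big([y]_i+a\,u_{i+1}-y\big).$$
As $y$ is not an integer, the best $\xi$ is unique. It does not depend on $z$, and it satisfies $[y]_i+|\xi|u_{i+1}=[y]_{i+1}$. This is the required identity for the new $w$. The product of the minimizer with the new $\gamma$ is $-[y]_i+[y]_i=0$. The claim is proved.

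Apply the claim with $i=H$ and $Z=0$, so that $T_H=T$. All offset bounds in the recursion are at most $HT$. Hence $\Omega=2^{O(H^2)}$ suffices at each step, and the final coefficients have $O(H^3)$ bits.

Put $e(y)=\min_xE(x;0,y)$. Since $w\cdot x(y)=\lfloor y\rfloor$, different test values have different minimizers. For three consecutive test values we thus have $e(y\pm1)\le E(x(y);0,y\pm1)-\frac12$. Adding these two inequalities gives $e(y-1)+e(y+1)\le2e(y)-1$.

Finally, substitute $x_t=z_t-z_{t-1}$ with $z_0=0$, let $(z_1,\dots,z_T)$ range over $\{0,\dots,T\}^T$, and add the penalty $M\sum_tx_t(x_t-1)$. The penalty vanishes if $x$ is binary and is at least $2M$ otherwise. For a sufficiently large integer $M$ of $O(H^3)$ bits, the minimum is therefore still $e(y)$ on $[0,Y]$. Expanding the objective gives the form stated in Lemma 5, with $A_t=J_t=2M-\gamma_{t+1}>0$ for $t<T$ and $A_T=M$. □
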